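\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tree}{tree}
\DeclareMathOperator{\jet}{jet}

\title{A Weisfeiler--Leman Characterization of Learned Branching\\ for Mixed-Integer Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks and graph transformers are used to choose branching variables for mixed-integer linear programs (MILPs). Their embeddings are bounded by the Weisfeiler--Leman (WL) hierarchy. This alone says little about a solver, because every branching step breaks symmetry. We determine what the bound costs in branch-and-bound tree size, without complexity assumptions. For each fixed order $k$ there is an exact threshold. One $k$-WL-bounded policy builds a polynomial-size tree whenever a tree with fewer than $2^k$ leaves exists. Every such policy builds a tree of size $2^{n^{\Omega(1)}}$ on some instance of size $n$ that has a tree with $2^k$ leaves. For growing $k$ and optimal tree size $n\le S\le 2^{n^\delta}$, the best policy has exponential worst-case size if $k\le\delta\log S$. Its worst-case size is $S^{\Theta(\log n/\log k)}$ if $(\log S)^{1+\varepsilon}\le k\le n^\delta$. Here $\delta>0$ is an absolute constant. Staying within a polynomial of the optimal tree therefore takes order $n^{\Omega(1)}$, and that order suffices. The lower bounds hold for every width, depth and training method. Finally, we trace the gap to a lack of memory. If variables carry time stamps shared across the search tree, 1-WL can represent a policy within a factor $n+1$ of optimal.
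\end{abstract}

\section{Introduction}

Branching is a principal application of graph encoders in integer programming. At each search node, a network reads the constraint--variable graph of the current subproblem and selects a variable \citep{gasse}. The quality of the network is measured by the size of the resulting tree.

Expressiveness theory has so far measured something else. \citet{chenmilp} showed that message-passing networks confuse feasible with infeasible MILPs. \citet{jahin} extended the underlying 1-WL bound to global-attention encoders, and showed that positional encodings remove some collisions but not all. They note that their theorem does not address the behavior of a solver built on these embeddings. There is reason to think that a solver could do well regardless. It needs only one good variable at a time, it can recover from mistakes, and each variable it fixes refines the colors that the encoder sees next.

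We therefore ask: \emph{how large a tree must the best $k$-WL-bounded branching policy build, when a small tree exists?} We allow the policy to be an arbitrary function of the WL colors and of the current branching path. The answer then applies to all WL-bounded architectures at once.

We make four contributions.
\textbf{(1)} For every fixed $k$ we locate the exact threshold between polynomial and exponential behavior, at optimal tree size $2^k$ (Theorem~\ref{thm:fixed}). The encoders of \citet{jahin} fail on instances that have a two-leaf tree. With random-walk encodings or strong-branching scores added, they fail on instances that have a four-leaf tree.
\textbf{(2)} For growing $k$ we prove the law $S^{\Theta(\log n/\log k)}$, with matching upper and lower bounds (Theorem~\ref{thm:growing}).
\textbf{(3)} For the lower bound we construct $k$-WL-equivalent monotone circuits of size $n$. One is satisfied by $\mathrm{poly}(k,\log n)$ inputs, and the other needs $n^{\Omega(1)}$ inputs (Section~\ref{sec:pairs}).
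\textbf{(4)} We show that memory across the tree removes the barrier, while small perturbations of the objective do not remove it for continuous policies. The same bounds govern the prediction of optimal tree size (Sections~\ref{sec:memory} and~\ref{sec:downstream}).

\section{Related Work}

\textbf{Expressiveness for MILPs.}
The value of a linear program is a 1-WL invariant \citep{gkms,chenlp}, but MILP feasibility is not \citep{chenmilp}. Parity constructions defeat every fixed level of the hierarchy \citep{cfi,abd}, even for approximating optimal values \citep{ad}. The closest work on branching is by \citet{chensb}. They prove that message passing cannot always represent strong-branching scores, and that second-order folklore networks can. These results concern one instance or one decision, and give no bound on tree size.

\textbf{Quality of branching rules.}
Strong branching can be exponentially worse than optimal \citep{dey}. \citet{cheng} study related difficulties for learned branch-and-cut policies. Our lower bounds apply to a whole class of rules, and they identify what each additional level of the hierarchy gains.

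\textbf{Proof search.}
Tree-like resolution proofs of size $n^{O(\log S)}$ can be found in quasi-polynomial time when one of size $S$ exists \citep{bp}. Polynomial-time search is impossible under complexity assumptions \citep{ar,rezende}. \citet{gp} transfer results of both kinds to branch-and-bound. Those lower bounds restrict running time. Ours are unconditional and hold for policies with unlimited computation.

\textbf{Borrowed techniques.}
Our policy generalizes decision-tree rank \citep{eh} and iterated failed-literal probing \citep{kullmann}, which form the case $M=1$ below. The use of minimum satisfying assignments of monotone circuits to control proof size goes back to \citet{abmp} and \citet{ar}. Layered integrality gaps for that problem appear in \citep{cmv}. Lemma~\ref{lem:translate} is the translation argument of \citep{abd,ad}. Lemma~\ref{lem:recover} is a weak form of the list-recovery theorem of \citet{kt}, which builds on \citep{guv,kopparty}; we include a proof by their method. The closure argument in Lemma~\ref{lem:layered} is standard for locally sparse constraint systems \citep{bgmt}.

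\section{Background and Setup}

We define search trees, WL colors, and the policies that use them. Logarithms are to base $2$.

\textbf{From a MILP to a search tree.}
We consider minimization problems with binary and continuous variables. An \emph{instance} $I$ is such a MILP together with a cutoff $\gamma\in\mathbb{R}\cup\{+\infty\}$. It is \emph{valid} if $\gamma$ is at most the optimal value, which is $+\infty$ for an infeasible MILP. Thus a valid instance is the task of proving optimality of an incumbent, or of proving infeasibility.

Write $I[x{=}a]$ for the instance in which the free binary variable $x$ is fixed to $a$. An instance is \emph{closed} if its LP relaxation has value at least $\gamma$, and \emph{open} otherwise. A \emph{tree} for $I$ branches on a free binary variable at each inner node and has only closed leaves. Its \emph{size} is its number of leaves, and $\tree(I)$ is the minimum size. A valid instance without free binary variables is closed, so $\tree(I)$ is finite for valid $I$.

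The graph of $I$ has a node for each variable and each row, and an edge labeled by each nonzero coefficient. Node labels hold the remaining data, including current bounds and the cutoff. The size $n$ of $I$ is the number of nodes.

\textbf{The $k$-WL test.}
We use the bijective game with $k+1$ pairs of pebbles \citep{cfi,hella}. In each round Spoiler lifts a pair, Duplicator gives a bijection between the two graphs, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always form a partial isomorphism.

Two graphs are \emph{$k$-WL equivalent} if she wins from the empty position. Two nodes have the same \emph{$k$-WL color} if she wins from the position that pairs them. This is the folklore numbering. For $k=1$, a color consists of the stable color-refinement color and the color histogram. We use three standard facts.
\begin{itemize}
\item[(W1)] If free variables $x,x'$ of $I,I'$ have the same $k$-WL color and $k\ge2$, then $I[x{=}a]$ and $I'[x'{=}a]$ are $(k-1)$-WL equivalent. Indeed, one pair of pebbles can stay on $x,x'$.
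\item[(W2)] Equivalent graphs have the same multiset of colors. They stay equivalent if all nodes are relabeled by a common function of their color, since pebbled nodes in a winning position have equal colors.
\item[(W3)] 1-WL-equivalent instances have the same LP value \citep{gkms,chenlp}.
\end{itemize}

\textbf{Branching policies.}
At a search node, label each variable on the branching path by its depth. The \emph{view} of the search node consists of the path and the list of $k$-WL colors of all graph nodes, in index order.

\begin{definition}[$k$-WL policy]
A deterministic \emph{$k$-WL policy} maps each view to a free binary variable, whenever there is one. A \emph{$k$-WL policy} is a probability distribution over deterministic ones. It builds a tree by branching at every open node. Let $T_k(n,S)$ be the infimum, over $k$-WL policies, of the worst-case expected tree size on valid instances $I$ of size at most $n$ with $\tree(I)\le S$.
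\end{definition}

The definition permits sampling from scores and breaking ties by index. The case $k=1$ covers message passing and the global-attention encoders of \citet{jahin}. The case $k=2$ covers these encoders with random-walk, distance or spectral-projector encodings \citep{zzm}, and with strong-branching scores \citep{chensb}. General $k$ covers folklore networks of order $k$ \citep{maron}. Clearly $T_k(n,S)$ is non-increasing in $k$.

\section{The Order of the Encoder Determines the Size of the Tree}
\label{sec:main}

Both main results hold with a sufficiently small absolute constant $\delta>0$.

\begin{theorem}[Exact threshold at fixed order]
\label{thm:fixed}
For every $k\ge1$ and all sufficiently large $n$,
\[
T_k(n,2^k-1)\le (n+1)^{k-1}
\qquad\text{and}\qquad
T_k(n,2^k)\ge 2^{\,n^{\delta/k^4}} .
\]
\end{theorem}

\begin{theorem}[Trade-off at growing order]
\label{thm:growing}
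Let $n$ be sufficiently large and let $n\le S\le 2^{n^\delta}$.
\begin{enumerate}
\item[(a)] If $1\le k\le\delta\log S$, then $T_k(n,S)\ge 2^{\delta n/k}$.
\item[(b)] If $\log S<k\le n^\delta$, then
\[
S^{\,\delta\log n/\log k}\ \le\ T_k(n,S)\ \le\ S^{\,6\log n/\log(2k/\log S)} .
\]
\end{enumerate}
In particular, for fixed $\varepsilon>0$ and $(\log S)^{1+\varepsilon}\le k\le n^\delta$, we have $T_k(n,S)=S^{\Theta(\log n/\log k)}$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Theorem~\ref{thm:growing} when the optimal tree has polynomial size, $n\le S\le n^{O(1)}$.}
\begin{tabular}{@{}ll@{}}
\toprule
Order of the policy & Best worst-case tree size\\
\midrule
$k\le\delta\log n$ & at least $2^{\Omega(n/k)}$\\
$(\log n)^{1+\varepsilon}\le k\le n^{\delta}$ & $n^{\Theta(\log n/\log k)}$\\
$k\ge n^{\varepsilon}$ & polynomial\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof strategy.}
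The upper bounds use an estimate of tree size that ignores cheap subtrees. Fix an integer $M\ge1$, and let $\mathcal C_0$ be the class of closed instances. For $j\ge1$ and valid $I$, define
\begin{equation}
\label{eq:weight}
w_j(I)=
\begin{cases}
0 & \text{if } I\in\mathcal C_{j-1},\\
\max\bigl\{1,\ \min_x\,\bigl(w_j(I[x{=}0])+w_j(I[x{=}1])\bigr)\bigr\} & \text{otherwise},
\end{cases}
\end{equation}
where $x$ ranges over the free binary variables. Put $\mathcal C_j=\{I: w_j(I)\le M\}$.

We show that \textbf{(L1)} every $I$ with $\tree(I)<2(M+1)^j$ lies in $\mathcal C_j$; \textbf{(L2)} membership in $\mathcal C_j$ is a $(jM+1)$-WL invariant; and \textbf{(L3)} a $(jM+1)$-WL policy solves all of $\mathcal C_j$ with $(Mn+1)^j$ leaves. The point of (L2) is that a long chain of branchings with cheap siblings can be evaluated in parallel, without holding a pebble on each of them.

The lower bounds hide one easy block among many equivalent hard ones. We show that \textbf{(L4)} certain pairs of blocks are WL equivalent; \textbf{(L5)} most short branching paths miss the easy block; and \textbf{(L6)} a gap between two monotone circuits therefore gives a gap in tree size. Lemmas~\ref{lem:path}--\ref{lem:parity} supply the blocks. Appendix~\ref{app:proofs} contains all statements and proofs.

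\section{Construction of $k$-WL-Equivalent Blocks}
\label{sec:pairs}

\textbf{Networks and twists.}
A \emph{network} is a finite directed acyclic graph, with parallel edges allowed and no isolated vertices. Each vertex $v$ carries a finite abelian group $W_v$. Each edge $e=uv$ carries a finite abelian group $A_e$ and homomorphisms $\alpha_e:W_u\to A_e$ and $\beta_e:W_v\to A_e$. A \emph{twist} $\tau$ chooses $\tau_e\in A_e$ for every edge. An assignment $\sigma\in\prod_{v\in U}W_v$ is \emph{consistent} if
\begin{equation}
\label{eq:edge}
\alpha_e(\sigma_u)+\tau_e=\beta_e(\sigma_v)\qquad\text{for every edge $e=uv$ inside $U$.}
\end{equation}

\begin{definition}[Invisible twist]
A twist is \emph{$k$-invisible} if there is a nonempty family of consistent assignments, each on at most $k+1$ vertices, with two properties. The family is closed under restriction. Every member on at most $k$ vertices extends within the family to any further vertex.
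\end{definition}

\textbf{From a network to a MILP.}
An \emph{input} is a pair $(v,f)$ with $v$ a source and $f\in W_v$. Given a set $P$ of inputs, call its members \emph{active}. For a non-source $v$ and $f\in W_v$, call $(v,f)$ active if every edge $e=uv$ into $v$ has an active pair $(u,g)$ with $\alpha_e(g)+\tau_e=\beta_e(f)$. The set $P$ \emph{fires} if every sink has an active pair. For $\tau=0$, the set of all inputs $(v,0)$ fires.

The block $B(\tau)$ has zero objective and a binary variable $x_{v,f}$ for each input. Its other variables are continuous in $[0,1]$. They are $z_{v,f}$ for each input, $y_{v,f}$ for each $v$ and $f\in W_v$, $y_{e,h}$ for each $e$ and $h\in A_e$, and $y_v$ for each sink. The rows are
\begin{align}
&y_{v,f}\ge 2x_{v,f}-1,\quad y_{v,f}\ge 1-2x_{v,f},\quad z_{v,f}\ge 2x_{v,f}-1 &&\text{for inputs }(v,f),\label{eq:input}\\
&y_{e,\alpha_e(g)}\ge y_{u,g} &&\text{for } e=uv,\ g\in W_u,\label{eq:or}\\
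&1-y_{v,f}\le\textstyle\sum_{e\text{ into }v}\bigl(1-y_{e,\beta_e(f)-\tau_e}\bigr) &&\text{for non-sources } v,\ f\in W_v,\label{eq:and}\\
&y_v\ge y_{v,f} &&\text{for sinks } v,\ f\in W_v,\label{eq:sink}\\
&\textstyle\sum_{\text{sinks }v}(1-y_v)\ge1 .\label{eq:out}
\end{align}
Fixing $x_{v,f}$ to either value forces $y_{v,f}=1$, and the remaining rows propagate activity.

Let $I_0$ consist of $N$ disjoint copies of $B(\tau)$ and one \emph{budget row} $\sum z\le r-1$, summed over all $z$-variables of all copies. Here $r\ge1$ is an integer, and the cutoff is $+\infty$. Let $I_b$ arise from $I_0$ by replacing the $b$-th copy with $B(0)$. We need networks with few sources and an invisible twist under which only large sets fire.

\textbf{Family I: paths.}
Fix $k\ge 1$ and a prime $q$. There are $k$ sources. The group of each source consists of the tuples $(g_1,\dots,g_{k+1})$ of polynomials over $\F_q$ of degree less than $k$ with $\sum_j g_j=0$.

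For each $t\in\F_q$ there is a directed path $u_{t,1},\dots,u_{t,k+1}$. The group of $u_{t,j}$ consists of the tuples $(\lambda,c_1,\dots,c_k,\rho)\in\F_q^{k+2}$ with
\[
\rho=\lambda+\textstyle\sum_i c_i,\qquad \lambda=0\ \text{ if } j=1,\qquad \rho=0\ \text{ if } j=k+1 .
\]
An edge from source $i$ to $u_{t,j}$ imposes $g_j(t)=c_i$. A path edge $e$ imposes that $\rho+\tau_e$ at its tail equals $\lambda$ at its head. The twist is $t^k$ on the first edge of path $t$, and zero elsewhere.

\textbf{Family II: layers.}
Fix $k\ge1$ and an integer $s\ge32$. Put
\[
d=30s^3,\qquad K=4(k+1),\qquad \ell=32sd^2K^4,\qquad H=\lfloor s/4\rfloor,
\]
and choose a prime $p$ with $60s^4\le p\le120s^4$. The network has layers $X_0,\dots,X_H$ with $|X_j|=\ell s^j$. Layer $X_{j+1}$ consists of $s$ copies of $X_j$, and each copy receives $d$ perfect matchings from $X_j$. Every non-source has in-degree $d$, and every degree is at most $(s+1)d\le p$.

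Each $W_v$ is the space $W$ of polynomials over $\F_p$ of degree less than $15s$. Each $\alpha_e$ and each $\beta_e$ is a map
\[
\jet_t(f)=\bigl(f(t),f'(t),\dots,f^{(s-1)}(t)\bigr)\in\F_p^s ,
\]
where different edges at the same vertex use different points $t\in\F_p$. The matchings and the twist are chosen in Lemma~\ref{lem:layered}.

Two properties of these maps drive the construction. By Hermite interpolation, any $15$ jets can be prescribed freely, which hides the twist. On the other hand, few polynomials have all $d$ incoming jets in short lists. The number of active pairs per vertex therefore stays small through all layers, until there are too many sinks for a small set of inputs to satisfy.

\section{Localizing the Source of the Gap}
\label{sec:memory}

A $k$-WL policy remembers its own branching path, but learns nothing from other parts of the tree. Adding that information has a larger effect than any fixed increase in order.

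\begin{proposition}[Memory removes the barrier]
\label{prop:memory}
Suppose the solver labels each variable by the time at which it was first branched on, anywhere in the tree. Then some policy that sees only 1-WL colors solves every valid instance $I$ with at most $(n+1)\tree(I)$ leaves.
\end{proposition}

\begin{proof}
As long as some free binary variable has no time stamp, branch on it. This phase ends with at most $n+1$ leaves. Each has a tree of size at most $\tree(I)$, obtained by restricting an optimal tree for $I$.

Afterwards all free binary variables have distinct labels. By (W2) and (W3), two 1-WL-equivalent subproblems then have the same LP value under every partial assignment to these labels. Hence they have the same trees. The colors thus determine the root variable of an optimal tree, and the policy selects it.
\end{proof}

This is a statement about representation. It does not give an efficient way to compute the policy.

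\section{Downstream Consequences}
\label{sec:downstream}

Embeddings are also used to predict how hard an instance is. The same bounds govern this task.

\begin{corollary}[Predicting optimal tree size]
\label{cor:predict}
Let $P_k(n,S)$ be the maximum of $\tree(I')$ over valid $k$-WL-equivalent instances $I,I'$ of size at most $n$ with $\tree(I)\le S$. Theorem~\ref{thm:fixed} and Theorem~\ref{thm:growing}(b) hold with $P_k$ in place of $T_k$.
\end{corollary}

Exact WL collisions disappear under a generic perturbation of the objective. For a given continuous policy, such as a network followed by a softmax, the lower bounds do not.

\begin{corollary}[Approximate symmetry]
\label{cor:perturb}
Suppose a $k$-WL policy samples each branching variable independently, with probabilities that are continuous in the objective vector. Then each lower bound in Theorems~\ref{thm:fixed} and~\ref{thm:growing} holds for this policy, up to a factor $2$, on a nonempty open set of objectives for some fixed constraint system. For almost all of these objectives, 1-WL gives every variable its own color.
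\end{corollary}

\section{Discussion}

Theorem~\ref{thm:fixed} gives the WL hierarchy an operational meaning. Each additional level doubles the optimal tree size up to which a polynomial-size tree can be guaranteed. Strong branching lives at the second level, so imitating it perfectly does not avoid the barrier.

The scope is variable branching on mixed-binary programs, without cuts or presolve. The hard instances are constructed, and we make no claim about benchmark distributions. They are infeasible, so node selection and primal heuristics cannot change their trees. The upper bounds assume that the cutoff is known and that any free binary variable may be chosen. Features that break symmetry fall outside the lower bounds. Examples are random identifiers, raw eigenvectors, a basis chosen by the simplex method, and statistics shared across the tree.

One range is not settled. For $\log S<k\le(\log S)^{1+o(1)}$, the exponents in Theorem~\ref{thm:growing}(b) may differ by a factor $O(\log\log S)$. When $k$ grows, we also locate the exponential threshold only up to the constant $\delta$.

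\section{Conclusion}

The WL bound on MILP encoders survives the symmetry breaking that a solver performs along a branching path. At fixed order $k$, policies pass from polynomial to exponential worst-case trees exactly at optimal size $2^k$. From slightly superlogarithmic up to polynomial order, the best policy turns optimal size $S$ into $S^{\Theta(\log n/\log k)}$. With memory across the tree, order one can already represent a near-optimal policy.

\appendix

\section{Lemmas and Detailed Proofs}
\label{app:proofs}

\subsection{The policy}

All instances in this subsection are valid. The integer weights $w_j$ and the classes $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ are those of \eqref{eq:weight}.

\begin{lemma}[Weights are monotone and small]
\label{lem:weights}
Fixing a variable never increases $w_j$ and preserves membership in $\mathcal C_j$. If $\tree(I)<2(M+1)^j$, then $I\in\mathcal C_j$.
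\end{lemma}

\begin{proof}
The claims about $\mathcal C_0$ are clear. Let $j\ge1$ and assume the claims about $\mathcal C_{j-1}$.

We show $w_j(I[x'{=}a])\le w_j(I)$ by induction on the number of free variables. If $I\in\mathcal C_{j-1}$, both sides are zero. Otherwise let $x$ attain the minimum in \eqref{eq:weight}. If $x=x'$, the left side is a summand of that minimum. If $x\ne x'$, branch on $x$ in $I[x'{=}a]$ and apply the induction hypothesis to both children.

Put $\theta=2(M+1)^{j-1}$. We show $w_j(I)\le\tree(I)/\theta$ by induction on $\tree(I)$. If $\tree(I)<\theta$, the weight is zero. Otherwise the root variable of an optimal tree gives $w_j(I)\le\max\{1,\tree(I)/\theta\}=\tree(I)/\theta$. So $\tree(I)<(M+1)\theta$ implies $w_j(I)\le M$.
\end{proof}

\begin{lemma}[Weights are WL invariant]
\label{lem:invariant}
Membership in $\mathcal C_j$ is invariant under $(jM+1)$-WL equivalence. For $j\ge1$ and $0\le m\le M$, the property $w_j(I)\le m$ is invariant under $((j-1)M+m+1)$-WL equivalence.
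\end{lemma}

\begin{proof}
For $\mathcal C_0$ this is (W3). We use induction on $j$ and then on $m$. The case $m=0$ is membership in $\mathcal C_{j-1}$, and the case $m=M$ is membership in $\mathcal C_j$.

Let $m\ge1$ and $\kappa=(j-1)M+m+1$. By (W1) and induction,
\begin{equation}
\label{eq:color}
\text{the $\kappa$-WL color of $x$ determines } \min\{w_j(I[x{=}a]),m\}\text{ for } a=0,1 .
\end{equation}
By \eqref{eq:weight} and monotonicity,
\begin{equation}
\label{eq:probe}
\text{if } w_j(I[x{=}a])=0,\text{ then }\quad w_j(I)\le m\iff w_j(I[x{=}1-a])\le m .
\end{equation}
Let $I,I'$ be $\kappa$-WL equivalent. They have equally many free variables, and we use a third induction on this number. If it is zero, both are closed. Otherwise, by \eqref{eq:color} and (W2), both fall into the same one of the following cases.

\emph{Some variable has two children of weight zero.} Then both instances have weight at most $1\le m$.

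\emph{No variable has two children of weight zero, but some variable has one.} In each instance, fix all such variables simultaneously, each to its other value. By monotonicity, \eqref{eq:probe} applies to these variables one after another. So the truth of $w_j\le m$ is unchanged. The new bounds are a function of the color, so the resulting instances are still $\kappa$-WL equivalent by (W2). They have fewer free variables, and induction applies.

\emph{All children have positive weight.} Then $w_j(I)\le m$ holds exactly when the children of some variable have total weight at most $m$. Both children then have weight less than $m$. By \eqref{eq:color}, this condition is determined by the color of the variable.
\end{proof}

\begin{lemma}[The policy]
\label{lem:policy}
If $k\ge JM+1$, then a deterministic $k$-WL policy solves every $I\in\mathcal C_J$ of size at most $n$ with at most $(Mn+1)^J$ leaves.
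\end{lemma}

\begin{proof}
At an open node $I\in\mathcal C_J$, let $j\ge1$ be least with $I\in\mathcal C_j$. If some variable has a child of $w_j$-weight zero, branch on it. Otherwise choose $x$ to minimize $\sum_a\min\{w_j(I[x{=}a]),M\}$. Break ties by index. By Lemma~\ref{lem:invariant} and \eqref{eq:color}, this choice depends only on the view.

In both cases the weights of the children sum to at most $w_j(I)$. In the first case this is monotonicity. In the second case the minimum in \eqref{eq:weight} is at most $M$, while any variable with a child of weight at least $M$ scores at least $M+1$. So truncation does not affect the choice.

Consider the nodes of positive $w_j$-weight in the tree built from $I$. By monotonicity they form a subtree containing the root, and the policy uses the same $j$ at all of them. This subtree has at most $w_j(I)\le M$ leaves, and each of its root-to-leaf paths has at most $n$ nodes. So it has at most $Mn$ nodes, and at most $Mn+1$ children hang off it. These children lie in $\mathcal C_{j-1}$. Induction on $j$ finishes the proof.
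\end{proof}

\subsection{Hiding one block}

\begin{lemma}[Translation]
\label{lem:translate}
If $\tau$ is $k$-invisible, then $B(0)$ and $B(\tau)$ are $k$-WL equivalent, by a strategy whose bijections preserve the set of $z$-variables.
\end{lemma}

\begin{proof}
Give home $v$ to all variables and rows indexed by $(v,f)$. For $e=uv$, give home $u$ to the variables $y_{e,h}$ and to the rows \eqref{eq:or}. The variables $y_v$ and row \eqref{eq:out} have no home and are always mapped to themselves. An element $\sigma_v\in W_v$ permutes the nodes with home $v$. It adds $\sigma_v$ to indices in $W_v$, and adds $\alpha_e(\sigma_v)$ to indices in $A_e$.

These translations preserve labels, adjacency within a home, and adjacency to nodes without a home. The only other adjacencies join row \eqref{eq:and} for $(v,f)$ to a variable $y_{e,h}$ with $e=uv$. In $B(0)$ these are adjacent exactly when $h=\beta_e(f)$. Their images are adjacent in $B(\tau)$ exactly when $h+\alpha_e(\sigma_u)=\beta_e(f+\sigma_v)-\tau_e$. By \eqref{eq:edge} the two conditions agree. Hence a consistent assignment on $U$ gives a partial isomorphism on all nodes with home in $U$ or without a home.

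Duplicator maintains a member of the family on the homes of the pebbled nodes. When a pair is lifted, she restricts it to the at most $k$ remaining homes. For each vertex $v$ she chooses an extension to $v$ and uses it to translate the nodes with home $v$. This defines a bijection and maintains the invariant.
\end{proof}

A branching path \emph{touches} a block if it fixes one of its variables.

\begin{lemma}[Hiding]
\label{lem:hide}
Let $B,B'$ be blocks that are $k$-WL equivalent by a strategy preserving the set of $z$-variables. Let $I_0$ consist of $N$ copies of $B$, with or without a budget row. Let $I_b$ have $B'$ in place of the $b$-th copy, with nodes indexed through Duplicator's first bijection. Then $I_b$ and $I_0$ are $k$-WL equivalent.

Suppose that every deterministic $k$-WL policy, run on $I_0$, generates $m$ pairwise incomparable search nodes whose paths each touch at most $N/2$ blocks. If all $I_b$ with $b\ge1$ are valid, then every $k$-WL policy has expected tree size at least $m/2$ on one of them.
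\end{lemma}

\begin{proof}
Follow a path that does not touch block $b$, in both $I_0$ and $I_b$. Duplicator plays her strategy inside block $b$ and the identity outside. She wins, because the block meets the rest of the graph only through the budget row, which treats all $z$-variables alike. She also wins from any position pairing two nodes of equal index. So the two search nodes have the same view, and by (W3) the same LP value. The empty path gives the first claim.

Fix a deterministic policy. By induction along its path, each of the $m$ nodes is also generated on $I_b$ whenever the path avoids block $b$. This holds for at least half of all $b$. Incomparable nodes have disjoint nonempty sets of leaves below them. So the average tree size over $b$ is at least $m/2$. Now average over the policy's randomness.
\end{proof}

Write $\Phi(a,r)=\sum_{i\le r}\binom ai$. This is the number of leaves of the binary tree whose paths stop at depth $a$ or at their $r$-th one, whichever comes first. To see this, pad each path with zeros to length $a$.

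\begin{lemma}[From firing sets to trees]
\label{lem:gap}
Suppose a network has $\ell$ sources and a $k$-invisible twist under which no set of at most $L$ inputs fires. Form $I_0,\dots,I_N$ as in Section~\ref{sec:pairs} with $N=2L$, indexed as in Lemma~\ref{lem:hide}. These instances are valid and $k$-WL equivalent. They satisfy $\tree(I_0)\ge\Phi(L,r)$ and $\tree(I_b)\le\Phi(\ell,r)$ for $b\ge1$. Every $k$-WL policy has expected tree size at least $\Phi(L,r)/2$ on some $I_b$ with $b\ge 1$.
\end{lemma}

\begin{proof}
We claim that a search node is closed exactly when at least $r$ variables are fixed to $1$, or the fixed variables of some block fire. In the first case the budget row fails. In the second case rows \eqref{eq:input}--\eqref{eq:sink} force $y_v=1$ at every sink, so \eqref{eq:out} fails.

If neither case occurs, set every free $x$ to $1/2$. Set $z_{v,f}=1$ if $x_{v,f}$ is fixed to $1$, and set $y_{v,f}=1$ if $(v,f)$ is active. Set $y_{e,h}$ and $y_v$ to $1$ where \eqref{eq:or} and \eqref{eq:sink} require it, and set everything else to $0$. This is LP feasible, which proves the claim.

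In $I_b$, branch on the $\ell$ variables $x_{v,0}$ of block $b$, and stop early at the $r$-th one. This is a tree with $\Phi(\ell,r)$ leaves, so $I_b$ is infeasible and valid. Equivalence follows from Lemmas~\ref{lem:translate} and~\ref{lem:hide}. By (W2) and (W3), fixing all binary variables to $0$ closes $I_0$, as it closes $I_b$. Hence the set of all inputs fires under $\tau$, and $I_0$ is valid too.

In $I_0$, every node of depth less than $L$ with fewer than $r$ ones is open. So every tree for $I_0$ contains $\Phi(L,r)$ incomparable nodes of depth at most $L$. Each touches at most $L=N/2$ blocks, and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{The blocks}

\begin{lemma}[Paths]
\label{lem:path}
The twist of Family~I is $k$-invisible. Every set $P$ that fires satisfies $k|P|^{k(k+1)}\ge q$.
\end{lemma}

\begin{proof}
Take the family of all consistent assignments on at most $k+1$ vertices. Let $\sigma$ be consistent on $U$ with $|U|\le k$, and let $v\notin U$.

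Suppose $v$ is a source. At most $k$ values $g_j(t)$ are prescribed, so some index $j_0\le k+1$ occurs in none of them. Interpolate the other $g_j$, and let $g_{j_0}$ be minus their sum.

Suppose $v=u_{t,j}$. Each of $\lambda,c_1,\dots,c_k,\rho$ is prescribed at most once, by a neighbor or by an end condition. It suffices to find one that is not prescribed, since it can then be chosen to satisfy $\rho=\lambda+\sum_i c_i$. If source $i$ is not in $U$, take $c_i$. Otherwise $U$ consists of the $k$ sources and contains no path vertex. As $k+1\ge2$, at most one end condition applies, so $\lambda$ or $\rho$ is free.

Now let $P$ fire. For each $t$, trace an active pair at $u_{t,k+1}$ back along its path. We obtain inputs $g^{ij}\in P$, for $i\le k$ and $j\le k+1$, with
\[
t^k+\sum_{i,j}g^{ij}_j(t)=0 .
\]
There are at most $|P|^{k(k+1)}$ choices of these inputs. For each choice, the left side is a monic polynomial of degree $k$ in $t$, so it has at most $k$ roots.
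\end{proof}

The next two lemmas use the notation of Family~II.

\begin{lemma}[List recovery, after Kalev and Ta-Shma]
\label{lem:recover}
Let $t_1,\dots,t_d\in\F_p$ be distinct. Let $E_1,\dots,E_d\subseteq\F_p^s$ each have size at most $\Lambda$, where $d\Lambda<s^s$. Then at most $2s^2\Lambda$ polynomials $f\in W$ satisfy $\jet_{t_i}(f)\in E_i$ for all $i$.
\end{lemma}

\begin{proof}
Call such an $f$ a candidate. The polynomials in $X,Y_0,\dots,Y_{s-1}$ of total degree at most $s^2$ form a space of dimension at least $\binom{s^2+s}{s}\ge s^s$. So a nonzero one, $Q_0$, vanishes at all points $(t_i,h)$ with $h\in E_i$.

Write $Q[f]=Q(X,f,f',\dots,f^{(s-1)})$. If $Q$ has total degree at most $s^2$, then $Q[f]$ has degree less than $15s^3=d/2$. For a candidate $f$, the polynomial $Q_0[f]$ has $d$ roots, so $Q_0[f]=0$.

If $Q_j$ involves some $Y$-variable, let $Y_c$ be the one of highest index and put $Q_{j+1}=\partial Q_j/\partial Y_c$. This is nonzero because $s^2<p$. After at most $s^2$ steps we reach a nonzero polynomial in $X$ alone. Thus every candidate $f$ has an index $j<s^2$ with $Q_j[f]=0$ and $Q_{j+1}[f]\ne0$. For more than $d/2$ values of $i$ we then have $Q_{j+1}[f](t_i)\ne0$. Charge $f$ to the triple $(j,i,\jet_{t_i}(f))$ for each such $i$.

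Each triple is charged at most once. Indeed, differentiating $Q_j[f]=0$ a total of $a\ge1$ times gives
\[
Q_{j+1}[f]\cdot f^{(c+a)}+R_a\bigl(X,f,\dots,f^{(c+a-1)}\bigr)=0,
\]
where the polynomial $R_a$ depends only on $Q_j$ and $a$. Evaluated at $t_i$, these equations determine all derivatives of $f$ at $t_i$ from its jet. They therefore determine $f$, since $\deg f<p$. There are at most $s^2d\Lambda$ triples, so there are at most $2s^2\Lambda$ candidates.
\end{proof}

\begin{lemma}[Layers]
\label{lem:layered}
The matchings of Family~II can be chosen so that every twist is $k$-invisible. For some twist, no set of at most $L=s^H$ inputs fires.
\end{lemma}

\begin{proof}
\emph{Local sparsity.} Choose the matchings between $X_j$ and $X_{j+1}$ independently and uniformly. Put $m=|X_j|\ge\ell$, and let $1\le u\le K$. There are at most $(2sm)^u$ sets of $u$ vertices in these two layers. Each set contains at most $du^2$ potential edges, where a potential edge is a pair of vertices together with a matching. Any $2u$ potential edges are all present with probability at most $(m-2u)^{-2u}\le(2/m)^{2u}$. So the probability that some set of $u$ vertices spans at least $2u$ edges is at most
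\[
(2sm)^u\,(du^2)^{2u}\,(2/m)^{2u}=\bigl(8sd^2u^4/m\bigr)^u\le4^{-u}.
\]
The sum over $u$ is less than $1$. Fix matchings that avoid all these events, for every $j$. A vertex lies in at most two pairs of consecutive layers. Hence every set $Z$ of at most $K$ vertices spans at most $4|Z|$ edges.

\emph{Invisibility.} Ignore edge directions. Call a set $Z$ \emph{saturated} if every nonempty set $Y$, disjoint from $Z$ and with $|Y|\le K/2$, has a vertex with at most $15$ edges to $Y\cup Z$. A consistent assignment on a saturated $Z$ extends consistently to $Z\cup Y$ for every such $Y$. To see this, remove that vertex, extend by induction, and put the vertex back by Hermite interpolation.

Every set $U$ with $|U|\le k+1$ lies in a saturated set of size at most $2|U|$. Start with $Z=U$, and add a violating set $Y$ as long as one exists. If $|Z|\le2|U|$ before a step, then $|Z|\le K$ after it. Every vertex of $Z\setminus U$ then has at least $16$ edges inside $Z$. So $8|Z\setminus U|\le4|Z|$, which gives $|Z|\le2|U|$ again.

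Take all restrictions, to at most $k+1$ vertices, of consistent assignments on saturated sets. This family is closed under restriction. It is nonempty, since the case $U=\emptyset$ shows that the empty set is saturated. Consider a member on $U$ with $|U|\le k$, coming from a saturated $Z$, and a further vertex $v$. Choose a saturated $Z'\supseteq U\cup\{v\}$ of size at most $K/2$. Extend the assignment from $Z$ to $Z\cup Z'$, and restrict it to $Z'$. This gives the required extension, whatever the twist.

\emph{Small sets do not fire.} Let $\tau_e$ be independent and uniform on the edges into $X_H$, and zero elsewhere. Fix a set $P$ of at most $L$ inputs. The active pairs below $X_H$ do not depend on the random choice. Since $s\ge32$,
\[
d\,L\,(2s^2)^H\le30s^3(2s^3)^{s/4}<s^s .
\]
So Lemma~\ref{lem:recover} applies at every layer. By induction, each vertex of $X_j$ has at most $L(2s^2)^j$ active pairs. In particular, each vertex of $X_{H-1}$ has at most $s^s\le p^{s/4}$.

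A given pair at a sink is therefore active with probability at most $(p^{s/4}/p^s)^d$. The sink has some active pair with probability at most $p^{15s-3sd/4}\le1/2$. These events are independent for the $\ell L$ sinks, so $P$ fires with probability at most $2^{-\ell L}$.

There are $\ell p^{15s}$ inputs, and hence at most $(2\ell p^{15s})^L$ sets $P$. Since $\ell\ge28800\,s^7$, we have $\log(2\ell)+15s\log p<\ell$. By the union bound, some twist has no such firing set.
\end{proof}

\begin{lemma}[Parity]
\label{lem:parity}
There is an absolute constant $C$ such that $T_k(n,2^{Ck})\ge2^{\,n/(Ck)-2}$ for all $n,k\ge1$.
\end{lemma}

\begin{proof}
We use the parity system of \citep{cfi,abd}. Take a $2$-connected cubic expander $G$ on $m=O(k)$ vertices, such that deleting any set $U$ of at most $k+1$ vertices leaves a component $G_U$ with more than $m/2$ vertices. Orient it acyclically. Let $W_v$ consist of the even-weight vectors over $\F_2$ on the three edges at $v$. Let $\alpha_e$ and $\beta_e$ read coordinate $e$. Let $\tau$ be $1$ on exactly one edge. Summing \eqref{eq:edge} over all edges shows that no total assignment is consistent.

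This twist is $k$-invisible. On $U$, allow the restrictions of total assignments that violate exactly one edge, which lies in $G_U$. The zero assignment shows that the family is nonempty. It is closed under restriction because $G_{U\cup\{v\}}\subseteq G_U$. Flipping two coordinates at a vertex moves the violation to an adjacent edge. So the violation can be moved within $G_U$ into $G_{U\cup\{v\}}$ without changing the assignment on $U$. This gives the extension property.

For a twist $\tau'$, let $D(\tau')$ be the block with zero objective, binary variables $x_{v,f}$, and rows
\[
\sum_{f\in W_v}x_{v,f}=1\quad(v\in G),\qquad
\sum_{g:\,g_e=h}x_{u,g}=\sum_{f:\,f_e=h+\tau'_e}x_{v,f}\quad(e=uv,\ h\in\F_2).
\]
It has $4m$ variables and $4m$ rows. Give home $v$ to the variables $x_{v,f}$ and to the first row, and home $u$ to the second row. The translations in the proof of Lemma~\ref{lem:translate} show that $D(0)$ and $D(\tau)$ are $k$-WL equivalent. The block $D(\tau)$ is infeasible. In $D(0)$, every variable takes both values among the solutions, because any two edges at a vertex of $G$ lie on a common cycle.

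Put $N=2\lfloor n/(16m)\rfloor$; for $N=0$ the claim is trivial. Apply Lemma~\ref{lem:hide} with $B=D(0)$, $B'=D(\tau)$, no budget row and cutoff $+\infty$. Branching on all variables of block $b$ shows $\tree(I_b)\le2^{4m}$.

Run a deterministic policy on $I_0$. When it branches in an untouched block, follow both children. Otherwise follow one child that still has an integer solution. Stop when $N/2$ blocks are touched. All nodes visited have an integer solution and are therefore open. We reach $2^{N/2}$ incomparable nodes, so the expected size is at least $2^{N/2-1}$ on some $I_b$. It remains to choose $C$ with $16m\le Ck$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the upper bound, take $M=1$ and $J=k-1$ in Lemmas~\ref{lem:weights} and~\ref{lem:policy}.

For the lower bound, let $L\ge2k$ and choose a prime $q$ with $kL^{k(k+1)}<q\le2kL^{k(k+1)}$. By Lemma~\ref{lem:path}, no set of at most $L$ inputs fires in Family~I. Apply Lemma~\ref{lem:gap} with $\ell=k$ and $r=L$. The instances $I_b$ have trees with at most $2^k$ leaves, and every policy has expected size at least $2^{L-1}$ on one of them. A block has $O(k^2)\,q^{k^2+2}$ nodes, so the instances have size $L^{O(k^4)}$. Choose the largest $L$ for which this size is at most $n$.
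\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growing}]
Part (a) follows from Lemma~\ref{lem:parity} when $\delta\le1/(2C)$, since $n/k$ tends to infinity.

For the upper bound in (b), put
\[
R=\lfloor\log S\rfloor,\qquad M=\lfloor(k-1)/R\rfloor\ge1,\qquad J=\lceil R/\log(M+1)\rceil\le R .
\]
Then $JM+1\le k$ and $2(M+1)^J\ge2^{R+1}>S$. Lemmas~\ref{lem:weights} and~\ref{lem:policy} give $T_k(n,S)\le(Mn+1)^J\le n^{2J}$. We have $M+1\ge\max\{2,k/R\}$, so $(M+1)^2\ge2k/\log S$. As $2k\le S$, it follows that
\[
J\le1+\frac{2\log S}{\log(2k/\log S)}\le\frac{3\log S}{\log(2k/\log S)} .
\]

For the lower bound in (b), use Family~II with the twist of Lemma~\ref{lem:layered}. It has at most $2\ell s^H$ vertices, each with $p^{15s}$ labels and degree at most $p$. Since $\ell=O(s^7k^4)$, the instances of Lemma~\ref{lem:gap} have size at most $k^4s^{C's}$ for an absolute constant $C'\ge1$.

Take $\delta\le1/12$, and let $s$ be the largest integer with $s^{C's}\le\sqrt n$. The instances then have size at most $n$. For large $n$ we have $32\le s\le\log n$. By maximality of $s$, we also have $L=s^H\ge n^\eta$ for an absolute constant $\eta>0$. Since $k>\log S\ge\log n\ge s$, we get $\ell+1\le k^{12}$ for large $n$.

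Put $r=\lfloor\log S/(12\log k)\rfloor$. Then $r\ge1$, and so $r\ge\log S/(24\log k)$. The optimal trees have size at most $\Phi(\ell,r)\le(\ell+1)^r\le S$. If $\delta\le\eta/2$, then $r\le\log S\le\sqrt L$. By Lemma~\ref{lem:gap},
\[
T_k(n,S)\ \ge\ \tfrac12\binom Lr\ \ge\ \tfrac12L^{r/2}\ \ge\ \tfrac12\,S^{\,\eta\log n/(48\log k)} .
\]
This gives the claim for $\delta\le\eta/96$ and large $n$.

Finally, $k\ge(\log S)^{1+\varepsilon}$ implies $\log(2k/\log S)\ge\frac{\varepsilon}{1+\varepsilon}\log k$, so the two bounds in (b) match.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:predict}]
The lower bounds are witnessed by the pair $I_b,I_0$ of Lemma~\ref{lem:gap}, with the parameters above. For the upper bounds, $I\in\mathcal C_J$ implies $I'\in\mathcal C_J$ by Lemma~\ref{lem:invariant}. Then $\tree(I')\le(Mn+1)^J$ by Lemma~\ref{lem:policy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perturb}]
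Fix a hard instance for the policy. It is infeasible and has cutoff $+\infty$, so its set of trees does not depend on the objective. The expected tree size is a finite linear combination of products of branching probabilities. It is therefore continuous in the objective, and stays above half its value on a neighborhood of the zero objective. Almost every objective in this neighborhood has pairwise distinct entries.
\end{proof}

\end{document}
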